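\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\km}{k_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\vspace{0.1in}{\noindent\bf #1}}

\begin{document}
\begin{frontmatter}

\title{Optimal compression of layered media Green's functions on small boxes:
worst-case examples and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, in the limit of small boxes, how far the multipole expansion of a
two-dimensional layered media Green's function can be improved uniformly in the
medium. The setting is the scattered Helmholtz field between two discs of radius
$r$ in the top layer of a lossless medium with finitely many layers and bounded
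wave numbers. With $2P+1$ terms, the multipole expansion has an error of about
$(r/\rho)^P$, where $\rho$ is the modified distance. In free space, optimal
compression of the same rank squares this error. We prove that this gain is lost
in the worst case. For large $P$, the largest error of the best rank-$2P$
approximation is $((c+o(1))\,r/\rho)^P$, where $o(1)$ refers to $r\to0$ with the
centers fixed. Here $c=1/4$ for vertically aligned centers, and
$c=\frac14\tan(|\psi|/2)$ when the line from the image of the source center to
the target center makes an angle $\psi\ne0$ with the vertical. The lower bound is
realized by stacks, depending on $P$, with $O(P)$ layers, bounded thickness, and
wave numbers within $O(1/P)$ of a common value that may be arbitrarily small.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Every fast algorithm that compresses a layered media Green's function has to
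decide how many terms to keep. For example, let the source
$\mathbf x_0=(x_0,y_0)$ and the target $\mathbf x=(x,y)$ lie in a top layer $y>0$
with wave number $k$. The scattered field is the Sommerfeld integral
\begin{equation}\label{eq:green}
g^s(\mathbf x,\mathbf x_0)=\int_{-\infty}^{\infty}
e^{-\gamma(y+y_0)}e^{i\lambda(x-x_0)}\frac{\sigma(\lambda)}{4\pi\gamma}\,d\lambda,
\qquad \gamma=\sqrt{\lambda^2-k^2},
\end{equation}
where the density $\sigma$ is the reflection coefficient of the layers below.
Cho and Huang \cite{CH} compress such fields with the free-space multipole
coefficients, which do not depend on $\sigma$. Their asymptotic analysis gives the
convergence factor $r/\rho$, where $r$ is the box radius and $\rho$ is the
``modified'' distance. For \eqref{eq:green}, this distance is measured from the
mirror image of the source center. Zhang, Wang and Cai \cite{ZWC} proved this rate
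for each fixed medium; see \cite{WZC,XWLW} for related estimates.

Methods that compress the matrix directly can adapt to the kernel \cite{HR,CGMR}.
In free space the possible gain is large. The singular values of the Cauchy kernel
are controlled by Zolotarev numbers \cite{BT}, and for two small discs the factor
$r/\rho$ is replaced by its square, which halves the number of terms. For general
analytic kernels, Webb \cite{Webb} gives upper bounds in terms of a conformal
modulus. Lower bounds on the separability of the Helmholtz Green's function are
known at high frequency \cite{EZ}. We know of none that separates layered media
from free space at low frequency.

This paper answers two questions about the approach of \cite{CH}: (a) can direct
compression save the same factor of two in every layered medium, and (b) what is
the best convergence factor that can be guaranteed? The answer to (a) is no. For
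small discs and each sufficiently high accuracy, we construct a nearly homogeneous
stack in which every low-rank approximation of \eqref{eq:green} needs, to leading
order, as many terms as the multipole expansion. For (b), we find the optimal
factor as $r\to0$, including its constant, in every direction. For vertically
aligned boxes, $r/\rho$ can be improved to $r/(4\rho)$ and no further.

The paper is organized as follows. Section~\ref{sec:frame} states the result and
reduces it to a problem about Hankel matrices. Section~\ref{sec:examples} gives
the examples, Section~\ref{sec:analysis} proves the lower and upper bounds, and
Section~\ref{sec:conclusion} discusses what remains open.

\section{Optimal Compression of 2-D Layered Media Green's Functions}
\label{sec:frame}

\subsection{Setting and Main Result}

\head{Layered Media.}
Fix $0<k<\km$. Let $\mathcal M$ be the set of media with finitely many horizontal
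layers, with wave number $k$ in $y>0$ and all wave numbers $k(y)$ in $(0,\km]$.
The field and its normal derivative are continuous at each interface, as in
Example~4 of \cite{CH}. There is no bound on the number or the thicknesses of the
layers, and guided modes are allowed. If $u''=(\lambda^2-k(y)^2)u$ and $u$ decays
as $y\to-\infty$, then
\begin{equation}\label{eq:sigma}
\sigma=\frac{\gamma-m_-}{\gamma+m_-},\qquad m_-=\frac{u'(0)}{u(0)} .
\end{equation}
The function $\sigma$ is even in $\lambda$. As required by limiting absorption,
the contour in \eqref{eq:green} passes below the singularities in $(0,\km]$ and
above those in $[-\km,0)$.

\head{Source and Target Boxes.}
Let $\mathcal S$ and $\mathcal T$ be discs of radius $r$ in $y>0$, centered at
$(x_c^s,y_c^s)$ and $(x_c^t,y_c^t)$. Write
\[
\zeta_0=(y_c^t+y_c^s)+i(x_c^t-x_c^s)=\rho e^{i\psi},\qquad |\psi|<\pi/2,
\]
so that $\rho$ is the modified distance between the centers, and put
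\[
c=\begin{cases}1/4,&\psi=0,\\ \frac14\tan(|\psi|/2),&\psi\ne0.\end{cases}
\]

\begin{definition}[Optimal Error]
Let $G:L^2(\mathcal S)\to L^2(\mathcal T)$ be the integral operator with kernel
$g^s$. For an operator $X$, let $s_n(X)$, $n\ge0$, be its distance in operator
norm from the operators of rank at most $n$.
\end{definition}

Thus $s_n(G)$ is the $(n+1)$-st singular value. No separated expansion with $n$
terms has a smaller error, even if it is designed for the particular medium.

\begin{theorem}\label{thm:main}
Fix $k$, $\km$, the two centers, and $\varepsilon\in(0,1)$. There is $r_0>0$ such
that, for each $r<r_0$, the following hold for all $P\ge P_0(r)$.

\noindent{\bf (1)} Every medium in $\mathcal M$ satisfies
$s_{2P}(G)\le\big((1+\varepsilon)\,c\,r/\rho\big)^P$.

\noindent{\bf (2)} Some medium in $\mathcal M$ satisfies
$s_{2P}(G)\ge\big((1-\varepsilon)\,c\,r/\rho\big)^P$. It consists of at most $CP$
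layers of total thickness at most $C$ between two half-planes with wave number
$k$, and all its wave numbers are within $C/P$ of $k$. The constant $C$ may depend
on $r$ and the fixed data, but not on $P$.
\end{theorem}

\begin{corollary}\label{cor:terms}
Let $n_*(\ell)$ be the least $n$ such that $s_n(G)\le e^{-\ell}$ for all media in
$\mathcal M$. As $\ell\to\infty$ and then $r\to0$, the upper and lower limits of
\[
n_*(\ell)\log(\rho/r)/\ell
\]
tend to $2$. The multipole expansion attains this value. For the Dirichlet
half-plane, the corresponding upper limit is at most $1$.
\end{corollary}

In other words, the term count of \cite{CH} is minimax optimal to leading order,
and it is at least twice the optimal count for the free-space kernel. Since
$\km\rho$ may be as small as we like, this is not a high-frequency effect.

From now on we scale so that $\rho=1$. Unless stated otherwise, $C$ denotes
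constants that depend only on $k$, $\km$ and $\psi$, and $r$ is small in terms of
these three quantities.

\subsection{Building Blocks}

\head{A Uniform Bound on the Density.}

\begin{lemma}\label{lem:sigma}
Let $\Re\lambda>0$, and suppose that $|\arg\lambda|\ge\pi/8$ or
$|\lambda|\ge2\km$. For every medium in $\mathcal M$, $\sigma$ is analytic at
$\lambda$ and $|\sigma(\lambda)|\le7$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
u'(0)\overline{u(0)}=\int_{-\infty}^0\big(|u'|^2+(\lambda^2-k(y)^2)|u|^2\big)\,dy .
\]
If $|\arg\lambda|\ge\pi/8$, then $u(0)\ne0$, the numbers $\Im m_-$ and $\Im\gamma$
have the same sign, and $|\arg\gamma|\ge\pi/8$. Hence
$|\gamma+m_-|\ge|\Im\gamma|\ge|\gamma|/3$. Otherwise $\Re\lambda^2>\km^2$, so
$u(0)\neq0$, $\Re m_->0$ and $|\arg\gamma|<\pi/4$, and the same bound holds.
Now use $\sigma=2\gamma/(\gamma+m_-)-1$.
\end{proof}

\head{Plane Wave Representation.}
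Put $\kappa=k^2/4$ and $\alpha=(\lambda+\gamma)/2$. Then
$\lambda=\alpha+\kappa/\alpha$, $\gamma=\alpha-\kappa/\alpha$ and
$d\lambda/\gamma=d\alpha/\alpha$. With $\zeta=(y+y_0)+i(x-x_0)$, folding the
integral \eqref{eq:green} at $\lambda=0$ gives
\begin{equation}\label{eq:plane}
g^s=\frac1{4\pi}\int_\Gamma\big(E_\alpha(\zeta)+E_\alpha(\bar\zeta)\big)\,
\sigma\,\frac{d\alpha}{\alpha},\qquad
E_\alpha(\zeta)=e^{-\alpha\zeta+\kappa\bar\zeta/\alpha}.
\end{equation}
We take $\Gamma$ to be the image of the polygonal path
$0\to2\km(1-i)\to2\km\to+\infty$ in the $\lambda$-plane. On $\Gamma$ we have
$|\sigma|\le7$ and $|\alpha|\ge k/2$. Let $\alpha_0=2\km+4$. Then $\Gamma$
consists of a fixed finite arc followed by $[\alpha_0,\infty)$. On this half-line,
$\sigma$ is real and $\frac{15}{16}\alpha\le\gamma\le\alpha$. Define
\[
F_\sigma(\zeta)=\int_{\alpha_0}^\infty e^{-\alpha\zeta}\,\sigma\,\frac{d\alpha}{\alpha}.
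\]
Since $\Re\alpha\ge\alpha_0$ implies $\Re\lambda\ge\alpha_0$,
Lemma~\ref{lem:sigma} allows us to rotate the half-line about $\alpha_0$ through
any angle less than $\pi/2$. Hence $F_\sigma$ continues analytically to the slit
plane $\Omega=\mathbb C\setminus(-\infty,0]$. It satisfies
$F_\sigma(\bar\zeta)=\overline{F_\sigma(\zeta)}$, and it is bounded on each
compact subset of $\Omega$ uniformly over $\mathcal M$.

\head{Multipole-to-Local (M2L) Matrix.}

\begin{definition}[Hankel Matrix]
For $F$ analytic near $\zeta_0$, let $H[F]$ be the matrix on $\ell^2$ with entries
\[
H[F]_{pq}=F^{(p+q)}(\zeta_0)\,\frac{r^{p+q}}{p!\,q!},\qquad p,q\ge0,
\]
and let $H_n[F]$ be its block $0\le p,q\le n$.
\end{definition}

These entries are the Taylor coefficients of $F(\zeta_0+ru+rv)$. If $F$ is
analytic and $|F|\le1$ on $|\zeta-\zeta_0|\le\varrho$, where $\varrho\ge4r$, then
Cauchy's estimate and deletion of the first $j$ rows give
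\begin{equation}\label{eq:cauchy}
|H[F]_{pq}|\le(2r/\varrho)^{p+q},\qquad s_j(H[F])\le4(2r/\varrho)^j .
\end{equation}

\begin{lemma}[M2L]\label{lem:m2l}
For every medium in $\mathcal M$, and also for $\sigma\equiv-1$,
\begin{align}
s_{2n+4j}(G)&\le C\,s_n(H[F_\sigma])+C/j!, \label{eq:redup}\\
s_{2m-4j}(G)&\ge \frac{r^2}{Cn}\,s_m(H_n[F_\sigma])-C/j!
\qquad(2\le2j\le m\le n). \label{eq:redlow}
\end{align}
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_0+u+v$, where $u=(y-y_c^t)+i(x-x_c^t)$ and
$v=(y_0-y_c^s)-i(x_0-x_c^s)$. Then
$E_\alpha(\zeta)=E_\alpha(\zeta_0)E_\alpha(u)E_\alpha(v)$. The generating function
of the Bessel functions reads
\[
E_\alpha(u)=\sum_{p\ge0}(-\alpha)^p\mathcal J_p(u)
+\sum_{p\ge1}(\kappa/\alpha)^p\,\overline{\mathcal J_p(u)},\qquad
\mathcal J_p(u)=(2/k)^pJ_p(k|u|)e^{ip\arg u}.
\]
The functions $\mathcal J_p$ $(p\ge0)$ and $\overline{\mathcal J_p}$ $(p\ge1)$ are
orthogonal on $|u|<r$. Their norms are $d_pr^p/p!$, where $d_p$ is comparable to
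$r(p+1)^{-1/2}$. Let $A$ be the matrix of coefficients of $4\pi g^s$ in these
functions, normalized, of $u$ and $v$. It has the singular values of $4\pi G$.
We label the two families by $+$ and $-$, and add a zero row and column with the
label $(-,0)$. Each remaining entry is $d_pd_qr^{p+q}/(p!\,q!)$ times an integral
over $\Gamma$ against $\sigma\,d\alpha/\alpha$. In the $(+,+)$ and $(+,-)$ blocks,
the integrands are respectively
\begin{gather*}
(-\alpha)^{p+q}E_\alpha(\zeta_0)+(\kappa/\alpha)^{p+q}E_\alpha(\bar\zeta_0),\\
(-\alpha)^p(\kappa/\alpha)^qE_\alpha(\zeta_0)
+(\kappa/\alpha)^p(-\alpha)^qE_\alpha(\bar\zeta_0).
\end{gather*}
The other two blocks follow by exchanging $\zeta_0$ and $\bar\zeta_0$.

We discard contributions of size at most $C^{p+q+1}\max(p,q)!$ to these integrals.
This covers the finite arc. On the half-line,
$|E_\alpha(\zeta_0)|\le Ce^{-\alpha\cos\psi}$, so it also covers the mixed blocks
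and the second term of the $(+,+)$ block. In the first term, write
$E_\alpha(\zeta_0)=e^{-\alpha\zeta_0}e^{b/\alpha}$ with $b=\kappa\bar\zeta_0$, and
replace $e^{b/\alpha}$ by its Taylor polynomial of degree $p$ in $1/\alpha$. The
error in the integral is at most $C^{p+q+1}q!$. What remains is
\[
\sum_{l=0}^p\frac{(-b)^l}{l!}F_\sigma^{(p-l+q)}(\zeta_0).
\]
Multiplied by $r^{p+q}/(p!\,q!)$, this is the $(p,q)$ entry of
$B=e^{-b\Sigma}H[F_\sigma]$, where $(\Sigma f)_p=(r/p)f_{p-1}$ and
$(\Sigma f)_0=0$. The $(-,-)$ block gives $\bar B$, because $\sigma$ is real on
the half-line. With $\Delta=\operatorname{diag}(d_p)$, we obtain
\begin{equation}\label{eq:split}
A=\Delta B\Delta\oplus\Delta\bar B\Delta+R,\qquad
|R_{pq}|\le\frac{C(Cr)^{p+q}}{\min(p,q)!}.
\end{equation}
The added row and column obey this bound too, since $|B_{pq}|\le C(Cr)^{p+q}$.
Deleting the rows and columns with index below $j$ shows that
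$s_{4j}(R)\le C/j!$. The matrices $e^{\pm b\Sigma}$ are lower triangular and have
norm at most $e^{|b|r}$. Both estimates now follow from the inequality
$s_{i+j}(X+Y)\le s_i(X)+s_j(Y)$. For \eqref{eq:redlow}, first restrict $A-R$ to
$p,q\le n$.
\end{proof}

{\noindent\bf Remark:} We always apply the lemma with
$j=\lceil n/\sqrt{\log n}\,\rceil$. Then $j=o(n)$, and $1/j!$ decays faster than
any exponential in $n$. Also, deleting the columns $q>P$ of $A$ is exactly the
truncation of the multipole expansion to $2P+1$ terms. By \eqref{eq:split}, its
error is at most $C(Cr)^P$ uniformly over $\mathcal M$.

\section{Examples of 2-D Layered Media Green's Functions}
\label{sec:examples}

We begin with a case in which direct compression does halve the number of terms.
We then design a density for which it does not, and build a stack that imitates
this density.

\head{Example 1: Dirichlet Half-plane.}
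Here $\sigma\equiv-1$, and $-g^s$ is the free-space kernel between $\mathcal T$
and the mirror image of $\mathcal S$. The following calculation is an elementary
form of the known Zolotarev bound. The function $F_\sigma$ equals $\log\zeta$ plus
an entire function, and
\[
\log(\zeta_0+u+v)=\log(\zeta_0+u)+\log\Big(1+\frac v{\zeta_0}\Big)
-\sum_{l\ge1}\frac1l\Big(\frac u{\zeta_0+u}\Big)^l\Big(\frac v{\zeta_0+v}\Big)^l .
\]
Truncating the sum gives $s_n(H[\log])\le C(r/(1-r))^{2n-2}$. By
\eqref{eq:cauchy}, the singular values of the entire part decay faster than any
exponential. Hence \eqref{eq:redup} yields
\begin{equation}\label{eq:dirichlet}
\limsup_{P\to\infty}s_{2P}(G)^{1/P}\le\big(r/(1-r)\big)^2 .
\end{equation}

\head{Example 2: A Density with an Anti-triangular M2L Matrix.}
The matrix $H[(\zeta-\zeta_0)^n]$ is anti-diagonal, with entries
$\binom npr^n$. It therefore has $n+1$ singular values of size at least $r^n$,
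whereas in Example~1 only about $n/2$ can reach this size. To obtain a bounded
function on $\Omega$ with a zero of high order, define
\[
\Phi(\zeta)=\frac{\sqrt\zeta-1}{\sqrt\zeta+1}\quad(\psi=0),\qquad
\Phi(\zeta)=\frac{\zeta-2\cos(\psi/2)\sqrt\zeta+1}
{\zeta+2\cos(\psi/2)\sqrt\zeta+1}\quad(\psi\ne0).
\]
This is a Blaschke product in the half-plane $\Re\sqrt\zeta>0$, and it is real for
$\zeta>0$. Its only zeros are $\zeta_0$ and $\bar\zeta_0$. They are simple, and
differentiation gives
\[
|\Phi'(\zeta_0)|=c .
\]

Let $K_N=\Phi^N(1+\sqrt\zeta)^{-4}$. Then $|K_N|\le(1+|\zeta|)^{-2}$ on $\Omega$.
Cauchy's formula around the slit gives
$K_N(\zeta)=\int_0^\infty f(t)(\zeta+t)^{-1}dt$, with $f$ real and
$\|f\|_{L^1}\le1$. Let $\tau(\alpha)=\int_0^\infty e^{-\alpha t}f(t)\,dt$. Then
$|\tau|\le1$ for $\Re\alpha>0$, and
$K_N(\zeta)=\int_0^\infty e^{-\alpha\zeta}\tau(\alpha)\,d\alpha$ for $\Re\zeta>0$.
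Our model density is
\[
\sigma_*=\alpha^{-2}\tau(\alpha).
\]

We need two of its properties. First, put $n=N+3$, and let $V_N$ be the solution
of $V_N'''=K_N$ that vanishes to order $n$ at $\zeta_0$. Since
$F_{\sigma_*}'''=-K_N+\int_0^{\alpha_0}e^{-\alpha\zeta}\tau\,d\alpha$, we have
\begin{equation}\label{eq:model}
F_{\sigma_*}=-V_N+U,
\end{equation}
where $U$ is entire and is bounded on each disc independently of $N$.

Second, $\alpha=(\gamma+\sqrt{\gamma^2+k^2})/2$ is analytic for $\Re\gamma>0$,
where $\Re\alpha>0$ and $|\alpha|\ge|\gamma|/2$. Hence
$|2\gamma\sigma_*|\le8/|\gamma|$. Write
\[
\hat\phi(\gamma)=\int_0^\infty e^{-2\gamma t}\phi(t)\,dt .
\]
The Paley--Wiener theorem in $\Re\gamma>1$ gives a real function $\phi_*$ with
\begin{equation}\label{eq:pw}
-2\gamma\sigma_*=\hat\phi_*,\qquad \|e^{-2t}\phi_*\|_{L^2(0,\infty)}\le C .
\end{equation}

\head{Example 3: A Nearly Homogeneous Stack with Prescribed Moments.}
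For a real step function $h$ on $(0,D)$, consider the medium with
$k(y)^2=k^2-h(-y)$ for $-D<y<0$ and $k(y)=k$ elsewhere. The next lemma uses the
Riccati equation of layer stripping \cite{SWG} and a Laplace representation of the
kind studied by Simon \cite{Simon}. Circular multilayers whose low-order
scattering coefficients are made small have been designed for cloaking
\cite{AKLL}.

\begin{lemma}\label{lem:stack}
For each $D\ge1$ there are $\delta_D,C_D>0$ with the following property. Let
$\phi$ be real with $\|e^{-2t}\phi\|_{L^2(0,\infty)}\le\delta\le\delta_D$, and let
$\nu\ge1$ be an integer. There is a real step function $h$ with $L=2(\nu+1)$ steps
and $|h|\le C_DL\delta$ whose density satisfies
\[
-2\gamma\sigma=\hat\phi+\hat w\quad(\gamma>1),\qquad
\|e^{-2t}w\|_{L^2(0,\infty)}\le C_D\delta,
\]
where $w$ is orthogonal on $(0,D)$ to all polynomials of degree at most $\nu$.
\end{lemma}

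\begin{proof}
\emph{The forward map.} The transforms $\hat f$ of real functions, with the norm
$\|e^{-2t}f\|_{L^1}+\|e^{-2t}f\|_{L^2}$, form a Banach algebra by Young's
inequality. The element $1/(2\gamma)$ has norm $1$, and multiplication by
$e^{-2\gamma t}$, $t\ge0$, is a contraction. Let $\sigma_h(t)$ be defined by
\eqref{eq:sigma} with $u'/u$ evaluated at $y=-t$. Then $\sigma_h(D)=0$ and
$\sigma_h'=2\gamma\sigma_h+h(1+\sigma_h)^2/(2\gamma)$, that is,
\[
\sigma_h(t)=-\frac1{2\gamma}\int_t^De^{-2\gamma(t'-t)}h(t')
\big(1+\sigma_h(t')\big)^2dt' .
\]
If $\|h\|_{L^1}\le1/8$, the right side is a contraction, with constant $1/2$, on
the unit ball of continuous functions of $t$ with values in the algebra. By
uniqueness for the differential equation, the fixed point is the true reflection
coefficient for $\gamma>1$. It satisfies $\|\sigma_h\|\le4\|h\|_{L^1}$ and
$\|\sigma_h-\sigma_{\tilde h}\|\le8\|h-\tilde h\|_{L^1}$. Therefore
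\[
-2\gamma\sigma_h(0)=\hat h+\widehat{\mathcal N(h)},\qquad
\widehat{\mathcal N(h)}=\int_0^De^{-2\gamma t}h(t)
\big(2\sigma_h(t)+\sigma_h(t)^2\big)dt .
\]
Here $\mathcal N(0)=0$, and in the norm of the algebra
\begin{equation}\label{eq:lip}
\|\widehat{\mathcal N(h)}-\widehat{\mathcal N(\tilde h)}\|
\le C\big(\|h\|_{L^1}+\|\tilde h\|_{L^1}\big)\|h-\tilde h\|_{L^1}.
\end{equation}

\emph{The layers.} Put $t_i=D\sin^2(\pi i/2L)$ for $0\le i\le L$, and let
$\mathcal E$ be the operator that averages over each cell $(t_i,t_{i+1})$. For $t$
in this cell, the Cauchy--Schwarz inequality gives
\[
\frac{(t-t_i)(t_{i+1}-t)}{t(D-t)}
=1-\frac{t_it_{i+1}}{Dt}-\frac{(D-t_i)(D-t_{i+1})}{D(D-t)}
\le\sin^2\frac{\pi}{2L}.
\]
On any interval $(a,b)$, the Legendre operator $f\mapsto-((t-a)(b-t)f')'$ has the
eigenvalues $l(l+1)$. Use its spectral gap on each cell, and then its largest
eigenvalue on polynomials of degree at most $\nu$ on $(0,D)$. For such a
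polynomial $f$, this gives, in $L^2(0,D)$,
\[
\|f-\mathcal Ef\|^2\le\frac12\sin^2\frac\pi{2L}\int_0^Dt(D-t)|f'|^2dt
\le\frac{\pi^2}{32}\|f\|^2 .
\]
Hence $\|\mathcal Ef\|\ge\|f\|/2$. For each $g\in L^2(0,D)$ there is thus a unique
polynomial $f$ of degree at most $\nu$ such that $\mathcal Ef$ and $g$ have the
same moments up to degree $\nu$. Put $\Pi g=\mathcal Ef$. From
$\|\mathcal Ef\|^2=\langle g,f\rangle$ we get $\|\Pi\|\le2$.

\emph{The fixed point.} By \eqref{eq:lip}, if $\delta_D$ is small, the map
$h\mapsto\Pi(\phi-\mathcal N(h))$ is a contraction on the step functions with
$\|h\|_{L^2(0,D)}\le4e^{2D}\delta$. Let $h$ be its fixed point, and put
$w=h+\mathcal N(h)-\phi$. On $(0,D)$ we have $w=(\Pi-I)(\phi-\mathcal N(h))$, so
the moments of $w$ vanish. The bound on $w$ follows from \eqref{eq:lip}. The bound
on $|h|$ holds because every cell has length at least $D/L^2$.
\end{proof}

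\section{Analysis of the Optimal Convergence Factor}
\label{sec:analysis}

This section has two parts: (a) the lower bound for the stacks of Example~3, and
(b) the matching upper bound for all media.

\subsection{Lower Bound}

\head{Inverting the Anti-triangular Matrix.}
The matrix $H_n[V_N]$ has large entries beyond its anti-diagonal, and these could
make it nearly singular. The following lemma shows that they do not.

\begin{lemma}\label{lem:inverse}
For small $r$ and all sufficiently large $n=N+3$,
\[
s_n(H_n[V_N])\ge\frac{(c\,re^{-Cr})^n}{Cn^4}.
\]
\end{lemma}

\begin{proof}
Write $K_N(\zeta_0+u)=\mu u^Ne^{N\chi(u)}$ with $\chi(0)=0$. Then
$|\mu|\ge c^N/16$, and $\chi$ is analytic and bounded on a fixed disc, uniformly
in $N$. If $e^{N\chi(u)}=\sum e_ju^j$, then
$V_N^{(n+j)}(\zeta_0)=\mu(N+j)!\,e_j$. Fix $M\ge4$ with $16e^{-M/2}\le c/2$, and
define
\[
a_j=\frac{e_j}{N!}\int_0^{MN}s^{N+j}e^{-s}ds,\qquad
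\tilde H_{pq}=\mu N!\,a_{p+q-n}\frac{r^{p+q}}{p!\,q!}\quad(0\le p,q\le n),
\]
with $a_j=0$ for $j<0$. Truncating the integral for $(N+j)!$ causes a relative
error of at most $2^{N+j+1}e^{-MN/2}$, and only $j\le n$ occurs. By
\eqref{eq:cauchy}, the entries of $H_n[V_N]$ are at most $C(4r)^n$. Hence
\begin{equation}\label{eq:trunc}
\|H_n[V_N]-\tilde H\|\le Cn(cr/2)^n .
\end{equation}

For small $|z|$, consider
\[
a(z)=\sum_{j\ge0}a_j(z/N)^j
=\frac{N^{N+1}}{N!}\int_0^M(se^{-s})^Ne^{N\chi(zs)}ds .
\]
We claim that, on a fixed small disc and for large $N$,
\begin{equation}\label{eq:saddle}
|a(z)|\ge\tfrac12e^{-CN|z|}.
\end{equation}
By Rouch\'e's theorem, the equation $1-s+zs\chi'(zs)=0$ has a root
$s_*=1+O(|z|)$. Deform the path into the segments $[0,Ms_*]$ and $[Ms_*,M]$. On
the second segment the integrand is at most $e^{-2N}$. The substitution $s=s_*v$
turns the integral over the first segment into
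\[
s_*^{N+1}e^{N(\chi(zs_*)-s_*)}\int_0^Me^{N(\log v-v+1)}e^{N\omega(v)}dv,
\]
where $\omega(v)=(1-s_*)(v-1)+\chi(zs_*v)-\chi(zs_*)$. We have
$\omega(1)=\omega'(1)=0$, so $|\omega(v)|\le C|z|^2(v-1)^2$. Also
$\log v-v+1\le-(v-1)^2/(2M)$ on $(0,M]$. Since
$|e^{N\omega}-1|\le N|\omega|e^{N|\omega|}$, replacing $e^{N\omega}$ by $1$
changes the last integral by at most $C|z|^2N^{-1/2}$. After this replacement the
integral is asymptotic to $\sqrt{2\pi/N}$. The factor in front of it has modulus
at least $e^{-N-CN|z|}$, and Stirling's formula proves \eqref{eq:saddle}.

Write $1/a(z)=\sum_{j\ge0}b_j(z/N)^j$, and put $b_j=0$ for $j<0$. Cauchy's
estimate on $|z|=er$ gives $|b_j|\le2e^{CNr}(N/er)^j$. The sequences $a_j$ and
$b_j$ are inverse under convolution, so
\[
(\tilde H^{-1})_{pq}=\frac{p!\,q!}{\mu N!\,r^{p+q}}\,b_{n-p-q}.
\]
For $j=n-p-q\ge0$ we have $p!\,q!\le(n-j)!\le n!\,(e/n)^j$. Every entry of
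$\tilde H^{-1}$ is therefore at most $32n^3e^{Cnr}(cr)^{-n}$. The lemma follows
from $s_n(\tilde H)=\|\tilde H^{-1}\|^{-1}$ and \eqref{eq:trunc}.
\end{proof}

\head{Proof of Theorem~\ref{thm:main}(2).}
Let $C$ be as in Lemma~\ref{lem:inverse}, and take $r$ so small that
$e^{-Cr}>1-\varepsilon/2$. Choose $\beta\in(0,1/2)$ and then $D\ge1$ with
\begin{equation}\label{eq:beta}
(c\,re^{-Cr})^{1/(1-\beta)}>(1-\varepsilon)\,c\,r,\qquad (4r/D)^\beta\le r^2 .
\end{equation}
For large $n=N+3$, apply Lemma~\ref{lem:stack} with $\phi=n^{-2}\phi_*$ and
$\nu=\lceil C_1n\rceil$, where $C_1$ will be chosen independently of $n$. The
resulting stack has $O(n)$ layers, thickness $D$, and $|h|=O(1/n)$. In particular,
it belongs to $\mathcal M$. By \eqref{eq:pw}, its density is
$\sigma=n^{-2}\sigma_*-\hat w/(2\gamma)$, so
\[
F_\sigma-n^{-2}F_{\sigma_*}=\int_0^\infty w(t)\Theta(\zeta,t)\,dt,\qquad
\Theta(\zeta,t)=-\int_{\alpha_0}^\infty e^{-\alpha\zeta-2\gamma t}
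\frac{d\alpha}{2\gamma\alpha}.
\]
We split the $t$-integral at $D$.

If $t\ge D$ and $|\zeta-\zeta_0|\le D/2$, then
$\Re(\alpha\zeta+2\gamma t)\ge\alpha t\ge4t$, so $|\Theta|\le Ce^{-4t}$. This part
of the integral is analytic and bounded by $C_D$ on $|\zeta-\zeta_0|\le D/2$.

If $|\zeta-\zeta_0|\le\frac12\cos\psi$, then $\Theta(\zeta,\cdot)$ is analytic and
bounded by $C$ in the half-plane $\Re t>-\frac14\cos\psi$. By Bernstein's theorem,
it is within $C_D\vartheta^\nu$ of a polynomial of degree $\nu$ on $[0,D]$, where
$\vartheta=\vartheta(D,\psi)<1$. The moments of $w$ vanish, so the integral over
$(0,D)$ is at most $C_D\vartheta^\nu$. Choose $C_1$ with $\vartheta^{C_1}\le r^2$.

Together with \eqref{eq:model}, this gives
\[
F_\sigma=-n^{-2}V_N+U_1+U_2,
\]
where $|U_1|\le C_D$ on $|\zeta-\zeta_0|\le D/2$ and $|U_2|\le C_Dr^{2n}$ on
$|\zeta-\zeta_0|\le\frac12\cos\psi$. By \eqref{eq:cauchy} and \eqref{eq:beta},
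both $s_{\lceil\beta n\rceil}(H[U_1])$ and $\|H[U_2]\|$ are at most $C_Dr^{2n}$.
With $m=n-\lceil\beta n\rceil$, Lemma~\ref{lem:inverse} yields
\[
s_m(H_n[F_\sigma])\ge\frac{(c\,re^{-Cr})^n}{Cn^6}-C_Dr^{2n}.
\]
For small $r$, the first term dominates. By \eqref{eq:redlow},
\[
s_{2(m-2j)}(G)\ge e^{-o(n)}(c\,re^{-Cr})^n .
\]
Given a large $P$, take the least $n$ with $m-2j\ge P$. Then
$n/P\to1/(1-\beta)$, and \eqref{eq:beta} completes the proof. \qed

\subsection{Upper Bound}

\head{Using the Reflection Symmetry.}
Analytic continuation to $\Omega$ is the basis of conformal bounds such as those
in \cite{Webb}. The conformal radius of $\Omega$ at $\zeta_0$ is $4\cos(\psi/2)$.
Its reciprocal equals $c$ when $\psi=0$, but exceeds $c$ by the factor
$1/\sin(|\psi|/2)$ otherwise. To gain this factor, we show that making the field
vanish to high order at $\zeta_0$ also forces a related function to nearly vanish
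at $\bar\zeta_0$.

\begin{lemma}\label{lem:upper}
Let $c<c_2<1$. If $r$ is small enough, then $s_n(H[F_\sigma])\le(c_2r)^n$ for all
sufficiently large $n$, uniformly over $\mathcal M$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Fix $c_1\in(c,c_2)$. Choose $\theta\in(c/c_1,1)$ such that the
compact set $\Omega_\theta=\{|\Phi|\le\theta\}$ has a smooth boundary. Then choose
$a>0$ so small that
\begin{itemize}
\item the closed $2a$-neighborhood of $\Omega_\theta$ lies in $\Omega$;
\item $|\Phi|\le\theta c_1a$ on $|\zeta-\zeta_0|\le a$;
\item $8\sqrt a\le c$, and $|\zeta_0-\bar\zeta_0|>2a$ if $\psi\ne0$.
\end{itemize}
In this proof, $C$ may also depend on $c_1$, $\theta$ and $a$. We choose
$\beta\in(0,1/4)$ after these constants, and $r\le a/8$ last. Put
$d=\lceil\beta n\rceil$ and $m=n-d$. Call a quantity \emph{negligible} if it is at
most $C^n(4r)^d$. By the choice of $r$, we can make it smaller than any prescribed
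exponential in $n$ whose base is independent of $r$.

\emph{Truncating the source.} Write $F=F_\sigma$ and $H=H[F]$. It suffices to
bound $\|Hf\|$ for $\|f\|\le1$ under the $n$ linear conditions $(Hf)_l=0$, $l<n$.
Define
\[
Q(\xi)=\sum_{q=0}^df_q\frac{(r\xi)^q}{q!},\qquad Z=Q(\partial)F,\qquad
z_l=Z^{(l)}(\zeta_0),
\]
where $\partial=d/d\zeta$. From \eqref{eq:cauchy} with $\varrho=1/2$,
\begin{equation}\label{eq:zl}
\frac{|z_l|}{l!}\le C4^l,\qquad
\Big|\frac{z_l}{l!}-r^{-l}(Hf)_l\Big|\le C4^l(4r)^d .
\end{equation}
In particular, $z_l/l!$ is negligible for $l<n$. We will prove that
\begin{equation}\label{eq:claim}
\frac{|z_l|}{l!}\le n^2C^dc_1^n(4/a)^{l-n}\qquad(n\le l\le2n).
\end{equation}
For this purpose we may assume that $Q\ne0$.

\emph{Symmetrizing.} There is $\Lambda\in[2n/a,4n/a]$ such that
$\min|Q|\ge C^{-d}\max|Q|$ on the circle $|\xi|=\Lambda$. Indeed, a root $\xi_i$
contributes at most $(\Lambda+|\xi_i|)/\big|\Lambda-|\xi_i|\big|$ to the ratio of
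the maximum to the minimum. The mean of the logarithm of this expression over the
interval of $\Lambda$ is bounded by an absolute constant. Put
\[
S(\xi)=\frac{\overline{Q(\bar\xi)}}{\max_{|\xi|=\Lambda}|Q|}=\sum_{q=0}^dS_q\xi^q,
\qquad W=S(\partial)Z,\qquad w_l=W^{(l)}(\zeta_0).
\]
Then $|S_q|\le\Lambda^{-q}$, and $|S|\ge C^{-d}$ on the circle. The polynomial
$SQ$ has real coefficients, so $W(\bar\zeta)=\overline{W(\zeta)}$. Cauchy's
estimate gives $|Z|\le C$ on the $a$-neighborhood of $\Omega_\theta$, and then
\[
|W|\le C\sum_{q\le d}q!\,(\Lambda a)^{-q}\le C\quad\text{on }\Omega_\theta .
\]
Moreover $w_l=\sum_qS_qz_{l+q}$. For $l<m$ we have $l+q<n$ and
$(l+q)!\le l!\,\Lambda^q$, so $w_l/l!$ is negligible.

For $|\zeta-\zeta_0|=a$, the residue theorem gives
\[
\frac{W(\zeta)}{\Phi(\zeta)^m}
=\frac1{2\pi i}\int_{\partial\Omega_\theta}
\frac{W(\eta)\,d\eta}{\Phi(\eta)^m(\eta-\zeta)}
-\sum_{\eta\in\{\zeta_0,\bar\zeta_0\}}
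\operatorname{Res}\frac{W(\eta)}{\Phi(\eta)^m(\eta-\zeta)} .
\]
The integral is at most $C\theta^{-m}$. In each residue, replace $W$ by its Taylor
polynomial of degree $m-1$, and integrate over a circle of radius $a/2$. The
coefficients of this polynomial are the $w_l/l!$ or their conjugates, so the
residues are negligible. Hence $|W(\zeta)|\le C(c_1a)^m$, and
\begin{equation}\label{eq:wl}
|w_l|\le C\,l!\,c_1^ma^{m-l}\qquad(l\ge0).
\end{equation}

\emph{Returning to $Z$.} Let $T=n!/\Lambda^n$, so that $T\ge C^{-n}$. On
$|\xi|=\Lambda$, multiplying out gives
\begin{equation}\label{eq:product}
S(\xi)\sum_{l=0}^{2n}z_l\xi^{-l}=\sum_{l=0}^{2n-d}w_l\xi^{-l}+Y(\xi).
\end{equation}
Here $Y$ has at most $Cn^2$ terms, each bounded by some $|z_l|\Lambda^{-l}$ with
$l<d$ or $2n-d<l\le2n$. Since $l!\le\Lambda^l$ for $l\le2n$, the terms of $Y$ with
$l<d$ are negligible, and so are the terms $w_l\xi^{-l}$ with $l<m$. For
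$2n-d<l\le2n$ we have $l\ge3n/2$, and \eqref{eq:zl} gives
\[
|z_l|\Lambda^{-l}\le C4^la^{l-n}T\le C(8\sqrt a)^nT\le Cc^nT .
\]
For $m\le l\le2n$, the sequence $l!\,(\Lambda a)^{-l}$ is nonincreasing, and
\eqref{eq:wl} gives
\[
|w_l|\Lambda^{-l}\le Cc_1^mm!\,\Lambda^{-m}\le C^dc_1^nT .
\]
Dividing \eqref{eq:product} by $S$, we obtain
$|\sum_{l\le2n}z_l\xi^{-l}|\le n^2C^dc_1^nT$ on the circle. Cauchy's estimate and
the inequality $n!/l!\le n^{n-l}$ now prove \eqref{eq:claim}.

Finally, use \eqref{eq:zl} and \eqref{eq:claim} for $n\le l\le2n$, and
$|(Hf)_l|\le C(4r)^l$ for $l>2n$. This gives
\[
\|Hf\|\le2n^2C^d(c_1r)^n+C(4r)^{n+d}+C(4r)^{2n}.
\]
Choose $\beta$ with $C^\beta c_1<c_2$. Then take $r$ small enough for the earlier
absorptions and for $4(4r)^\beta<c_1$, which also implies $16r<c_1$. The lemma
follows.
\end{proof}

\head{Proof of Theorem~\ref{thm:main}(1) and Corollary~\ref{cor:terms}.}
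Apply Lemma~\ref{lem:upper} with $c_2=(1+\varepsilon/2)c$, and use
\eqref{eq:redup} with the largest $n$ such that $n+2j\le P$. Since $n/P\to1$,
part (1) follows. The two parts of the theorem place the upper and lower limits of
$n_*(\ell)/\ell$ between the numbers $2/\log\big(1/((1\pm\varepsilon)cr)\big)$.
This proves the first assertion of the corollary. The other two follow from the
remark after Lemma~\ref{lem:m2l} and from \eqref{eq:dirichlet}. \qed

\section{Conclusion and Generalization}
\label{sec:conclusion}

For small discs in the top layer, we have found the best convergence factor that
any separated expansion of the scattered field can guarantee over all lossless
stacks with bounded wave numbers. It is asymptotic to $c\,r/\rho$, where
$c\le1/4$ depends only on the direction. Thus the medium-independent coefficients
used in \cite{CH} cost nothing to leading order in the worst case, although they
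cost a factor of two in free space.

The result has several limits. The constant is identified only as $r\to0$. The
threshold $r_0$ depends on $\psi$ and is not computed, so we make no quantitative
claim at the separations of a standard interaction list. The extremal stack
changes with $P$, and its thickness, though independent of $P$, may be large. The
theorem therefore does not give the asymptotic rate of any single medium. It
concerns the scattered field, which is compressed separately in \cite{CH}, and not
its sum with the direct field. The upper bound is an existence statement and
provides no fast construction. Natural next problems are the exact worst-case
factor at finite $r/\rho$, the transition between the vertical and oblique
constants, and the corresponding laws for transmitted fields and in three
dimensions.

\end{document}
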